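\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[inline]{enumitem}

\newcommand{\real}{\mathbb{R}}
\newcommand{\game}{\mathcal{G}}
\newcommand{\nash}{\textup{NE}}
\newcommand{\wnash}{\textup{WNE}}
\newcommand{\out}{\widehat{\mathcal{N}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\atoms}{\mathcal{B}}
\newcommand{\code}{\mathcal{C}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Learning Weak Approximate Equilibria of Bounded-Degree Lipschitz Graphical Games in Polynomial Time under Any Known Independent Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to learn the equilibria of a continuous-action graphical game from perturbed equilibria, when the payoffs are arbitrary Lipschitz functions and no incoherence condition holds. There are $n$ players with bounded actions and with in-degree and out-degree at most $d$. The noise is additive, independent across players, and may follow any known law. Our method uses $\mathcal{O}(n^d)$ samples and $\mathcal{O}(n^{2d+1})$ operations, with constants that depend on $d$, the action dimension, the accuracy and the noise law. It returns a set that contains most of the sampled equilibria, however they were selected. The set contains only weak $\epsilon$-equilibria, that is, joint actions in which at most $\epsilon n$ players have regret above $\epsilon$. For $d\ge2$ the exponent is optimal as $\epsilon\to0$: for each $\kappa>0$ there is an $\epsilon>0$ for which $n^{d-\kappa}$ samples are needed, even without noise and with uniformly random equilibria. If no player may be excepted, then Gaussian noise forces a superpolynomial number of samples.
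\end{abstract}

\section{INTRODUCTION}

Firms set prices, advertisers divide budgets and legislators cast votes while watching what a few others do. An outside observer rarely knows what these agents want, or whom they watch. What the observer has is an imprecise record of outcomes. If the outcomes are \emph{Nash equilibria}~\cite{nash}, then it is natural to ask what the record reveals about which outcomes are stable.

\paragraph{Graphical Games.}
In a \emph{graphical game}~\cite{kearns}, the payoff of a player depends on its own action and on those of its neighbors in a graph. We consider games in which each action is a vector of bounded length, and the number of neighbors stays fixed as the population grows.

\paragraph{Inference in Graphical Games.}
When the game is given, computing an equilibrium is already hard in general~\cite{dgp}. For large populations, \cite{bpr} studied a relaxed solution concept in which almost every player is almost best responding. We call such outcomes weak approximate equilibria.

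\paragraph{Learning Graphical Games.}
Our starting point is the work of Barik and Honorio~\cite{bh19}. They learn games with quadratic payoffs from a number of perturbed equilibria that is logarithmic in the number of players, and show that every equilibrium of the learned game is an approximate equilibrium of the true one. Their analysis needs a mutual incoherence condition on the sampled equilibria, and its error contains a term proportional to the noise variance. They ask about more general payoffs. We address this question for all Lipschitz payoffs, with no condition on the sampled equilibria.

\paragraph{Related Work.}
For discrete actions, \cite{ho15,gh17,gh18} learn linear influence games and polymatrix games under assumptions on the observation model. For continuous actions, \cite{bh20} treats nonparametric utilities, but also observes noisy payoff values.

Without noise, our problem resembles learning a CNF formula from its solutions. Valiant's algorithm~\cite{valiant} permits a local pattern once it has been seen, and \cite{feng} shows that logarithmically many uniform solutions suffice under local lemma and bounded intersection conditions. For noisy Boolean attributes, \cite{sv} estimates the frequency of each pattern separately. With continuous actions, that estimate becomes a deconvolution problem, which is severely ill-posed under Gaussian noise~\cite{fan}.

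Our method keeps Valiant's elimination scheme. Its pruning step is inspired by hypergraph containers~\cite{bms,st}, and it deconvolves from low frequencies as in~\cite{meister}. Our polynomial lower bounds use hypergraphs made of large induced matchings, in the tradition of~\cite{rs,flnrrs,ams,fhs}. The construction combines the sphere argument of~\cite{behrend} with a coupling from~\cite{prww}. The other lower bounds use matching vector codes~\cite{grolmusz,efremenko} and moment matching (see, e.g.,~\cite{wy}).

\paragraph{Our Contribution.}
Consider Lipschitz games with bounded actions and degree at most $d$, observed through independent additive noise of known law. Treating every parameter except the number $n$ of players as a constant, we prove the following guarantees.
\begin{enumerate*}
\item {\bf Correctness -} The learned set contains most of the sampled equilibria, and contains only weak $\epsilon$-equilibria.
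\item {\bf Computational efficiency -} Learning the set and deciding membership in it take polynomial time.
\item {\bf Sample complexity -} $\mathcal{O}(n^d)$ samples suffice. For $d\ge2$, no smaller exponent works for all $\epsilon$, even without noise.
\end{enumerate*}
We also show that for the quadratic games of~\cite{bh19}, with degree at least three and actions of dimension at least two, polylogarithmically many samples do not suffice once incoherence is dropped.

The main challenge is that the relevant local patterns can have frequency as low as about $n^{-d}$. Under Gaussian noise, detecting a single pattern of polynomially small frequency can take superpolynomially many samples (Theorem~\ref{thm:strict}). We show that a joint action containing \emph{many} such patterns gives itself away. From one perturbed copy of it, we can list patterns of which a constant fraction, in expectation, really occur up to a small error (Lemma~\ref{lem:search}). Deconvolution is then needed only to constant precision, so the noise affects only the constants.

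\section{PRELIMINARIES}

The players $1,\dots,n$ are the vertices of a directed graph, and $S_i$ is the set of in-neighbors of player $i$. Player $i$ chooses $x_i$ from a compact set $\mathcal{A}_i\subset\real^k$ and receives $u_i(x_i,x_{S_i})$. Its \emph{regret} at a joint action $x$ is
\[
r_i(x)=\max_{a\in\mathcal{A}_i}u_i(a,x_{S_i})-u_i(x_i,x_{S_i}).
\]
For a game $\game$, the sets of pure equilibria, $\epsilon$-equilibria and weak $\epsilon$-equilibria are
\begin{align*}
\nash(\game)&=\{x\mid r_i(x)=0\text{ for all }i\},\\
\nash_\epsilon(\game)&=\{x\mid r_i(x)\le\epsilon\text{ for all }i\},\\
\wnash_\epsilon(\game)&=\{x\mid r_i(x)>\epsilon\text{ for at most }\epsilon n\text{ players }i\}.
\end{align*}

\paragraph{Parametric Payoffs.}
Our method assumes no parametric form. Two of our lower bounds concern the payoffs of~\cite{bh19}, which are called \emph{quadratic} there:
\begin{equation}\label{eq:quad}
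u_i(x_i,x_{S_i})=-\Big\|x_i-\sum_{j\in S_i}W_{ij}x_j\Big\|,\qquad W_{ij}\in\real^{k\times k}.
\end{equation}

\paragraph{Sampling.}
In round $t=1,\dots,T$, nature selects $x^t\in\nash(\game)$, and we observe $y^t=x^t+e^t$. The selection may depend on everything that happened in earlier rounds. The learner knows neither the graph nor the payoffs, and returns a set $\out$ of joint actions.

For lower bounds we ask very little. An \emph{$\epsilon$-learner} for a class of games receives samples whose equilibria are drawn independently from an unknown distribution $\mu$ on $\nash(\game)$. For every $\game$ in the class and every $\mu$, it must achieve
\[
\out\subseteq\wnash_\epsilon(\game)\qquad\text{and}\qquad\mu(\out)\ge\tfrac12
\]
with probability at least $2/3$. Its running time is unrestricted. The learner is \emph{strict} if it achieves this with $\nash_\epsilon(\game)$ in place of $\wnash_\epsilon(\game)$.

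\paragraph{Norms and Notations.}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $[s]_0^1=\min(1,\max(0,s))$. Given $\epsilon$, let $h=\epsilon/6$, and cover the unit ball of $\real^k$ by balls of radius $h$ with centers $o_1,\dots,o_Q$. Define
\[
\psi_\alpha(a)=\big[\,2-\|a-o_\alpha\|/h\,\big]_0^1 .
\]
This function equals $1$ within distance $h$ of $o_\alpha$, and vanishes at distance $2h$ or more.

A \emph{pattern} $c$ is a set of players together with a label $c(i)\in\{1,\dots,Q\}$ for each of them. Its \emph{value} at $x$ is
\[
z_c(x)=\prod_{i\in c}\psi_{c(i)}(x_i)\in[0,1],
\]
and $c$ is \emph{present} in $x$ if $z_c(x)=1$. A \emph{matching} is a family of patterns no two of which share a player. For a family $H$ of patterns, $m(H,x)$ is the largest size of a matching in $H$ whose patterns are all present in $x$.

\section{MAIN RESULT}

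We first list the conditions under which our method works.

\begin{assumption}[Budgeted actions]\label{a:budget}
Every $\mathcal{A}_i$ is contained in the unit ball of $\real^k$.
\end{assumption}
\begin{assumption}[Lipschitz payoffs]\label{a:lip}
For every player $i$ and all joint actions $x,x'$, we have $|u_i(x_i,x_{S_i})-u_i(x'_i,x'_{S_i})|\le\max_{j\in S_i\cup\{i\}}\|x_j-x'_j\|$.
\end{assumption}
\begin{assumption}[Bounded degree]\label{a:deg}
Every player has in-degree and out-degree at most $d$, where $d<n$.
\end{assumption}
\begin{assumption}[Known noise]\label{a:noise}
Given $x^t$ and the earlier rounds, the vectors $e^t_1,\dots,e^t_n$ are independent, with a known law $\nu$ on $\real^k$.
\end{assumption}

Any other fixed budget or Lipschitz constant reduces to these by rescaling. In particular, the payoffs~\eqref{eq:quad} with bounded weights are covered, whether or not the budget binds. Compared with~\cite{bh19}, we also bound the out-degree, and we need to know $\nu$. On the other hand, $\nu$ need not be sub-Gaussian or even have a mean.

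Let $q=d+1$ and $\theta=\epsilon/(4q^2)$. Our method maintains a family $H_t$ of patterns that are not yet known to be compatible with equilibrium. It uses estimators $\hat z_c$, a procedure \textsc{Search}, and constants $\beta$ and $\Lambda$, all of which are specified in the proof below.
\begin{enumerate}
\item Let $H_0$ consist of all patterns on exactly $q$ players. Give each of them the score $R_c=0$.
\item For $t=1,\dots,T$, compute the matching $M_t=\textsc{Search}(H_{t-1},y^t)$. For each $c\in M_t$, add $\hat z_c(y^t)-2\beta$ to $R_c$. Set $H_t=\{c\in H_{t-1}\mid R_c<\Lambda\}$.
\item For a joint action $x$, scan the patterns of $H_T$ that are present in $x$ in a fixed order, and build a maximal matching greedily. Put $x$ in $\out$ if this matching has fewer than $\theta n$ patterns.
\end{enumerate}

\begin{theorem}\label{thm:main}
Let $\epsilon,\delta\in(0,1)$, and suppose that Assumptions~\ref{a:budget}--\ref{a:noise} hold. There is a constant $C=C(d,k,\epsilon,\delta,\nu)$ such that, if $T\ge Cn^d$, then each of the following claims holds with probability at least $1-\delta$.
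\begin{enumerate}
\item $\out\subseteq\wnash_\epsilon(\game)$.
\item $x^t\in\out$ for at least $(1-\delta)T$ rounds $t$.
\item If the $x^t$ are drawn independently from a distribution $\mu$, then $\mu(\out)\ge1-\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
We need two lemmas, which are proved in Appendix~\ref{app:main}. The first provides deconvolution to constant precision.

\begin{lemma}[Bounded estimators]\label{lem:est}
For every $\beta>0$ there is a number $B(\beta)\ge1$, independent of $n$, with the following property. Every pattern $c$ on at most $q$ players has an estimator $\hat z_c(y)$ that depends only on the observations of those players and satisfies
\[
|\hat z_c|\le B(\beta),\qquad |\E\,\hat z_c(x+e)-z_c(x)|\le\beta\quad\text{for every joint action }x.
\]
\end{lemma}

The second is the heart of the argument. The family $H$ in it is arbitrary. It may have order $n^q$ patterns, of which only order $n$ are present.

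\begin{lemma}[Locating patterns from one perturbed sample]\label{lem:search}
There are a constant $\rho\in(0,1]$, independent of $n$, and a randomized procedure \textsc{Search} with the following properties. Its input is a family $H$ of patterns on $q$ players and an observation $y=x+e$. It reads $y_i$ for some of the players, and after $\mathcal{O}(n+|H|)$ operations it returns a matching $M\subseteq H$ that contains none of those players. If $m(H,x)\ge\theta n$, then
\[
\E\sum_{c\in M}z_c(x)\ge\rho n .
\]
\end{lemma}

We run the method with
\[
\beta=\frac{\rho\delta^2}{6},\qquad B=B(\beta),\qquad \Lambda=\frac{4B^2}{\beta}\log\frac{2Q^q}{\epsilon\delta},\qquad C=\frac{2Q^q(\Lambda+2B)}{\rho\delta^2}.
\]
Condition on the earlier rounds, on $x^t$, and on the coins and observations used by \textsc{Search} in round $t$. The noise vectors of the unread players are still independent with law $\nu$. Therefore, for $c\in M_t$, the increment $X$ of $R_c$ satisfies
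\begin{equation}\label{eq:inc}
|X|\le2B,\qquad z_c(x^t)-3\beta\le\E X\le z_c(x^t)-\beta ,
\end{equation}
where the expectation is conditional.

\paragraph{Forbidden patterns stay in $H_T$.}
Call $c$ \emph{forbidden} if $z_c$ vanishes on $\nash(\game)$. Let $\eta=\beta/(4B^2)$. For a forbidden pattern, \eqref{eq:inc} and $|\eta X|\le1$ give
\[
\E\exp(\eta X)\le1+\eta\,\E X+\eta^2\,\E X^2\le1-\eta\beta+4\eta^2B^2=1 .
\]
So $\exp(\eta R_c)$ is a nonnegative supermartingale that starts at $1$. By the maximal inequality,
\begin{equation}\label{eq:false}
\Pr(c\notin H_T)\le\exp(-\eta\Lambda)=\frac{\epsilon\delta}{2Q^q}.
\end{equation}

Enlarge each set $S_i\cup\{i\}$ to a set $U_i$ of exactly $q$ players by adding some of $i+1,\dots,i+d$ (modulo $n$). By Assumption~\ref{a:deg}, each player lies in $U_i$ for at most $2q$ indices $i$. Call $i$ \emph{spoiled} if some forbidden pattern on $U_i$ is missing from $H_T$. There are $Q^q$ patterns on $U_i$. By \eqref{eq:false} and Markov's inequality, at most $\epsilon n/2$ players are spoiled, with probability at least $1-\delta$. Assume that this event occurs.

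Suppose $r_i(x)>\epsilon$, and let $c$ be a pattern on $U_i$ that is present in $x$. If $z_c(x')>0$, then $\|x'_j-x_j\|<3h=\epsilon/2$ for all $j\in U_i$. By Assumption~\ref{a:lip} the regret is $2$-Lipschitz, so $r_i(x')>0$. Hence $c$ is forbidden, and it belongs to $H_T$ unless $i$ is spoiled.

Now let $x\notin\wnash_\epsilon(\game)$. For more than $\epsilon n/2$ indices $i$, some pattern of $H_T$ on $U_i$ is present in $x$. If the greedy matching has $g$ patterns, then by maximality its $qg$ players meet all of these sets $U_i$. Thus $2q^2g>\epsilon n/2$, which means that $g>\theta n$ and $x\notin\out$. This proves the first claim.

\paragraph{Few equilibria are rejected.}
Call round $t$ \emph{rich} if $m(H_{t-1},x^t)\ge\theta n$. We have $|M_t|\le n$ and $z_c\ge0$. By Lemma~\ref{lem:search} and \eqref{eq:inc}, the expected change of $\sum_cR_c$ in round $t$ is at least
\[
\rho n\Pr(t\text{ is rich})-3\beta n .
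\]
A score stops changing once it reaches $\Lambda$, so we always have $\sum_cR_c\le(nQ)^q(\Lambda+2B)$. Summing over the rounds gives
\begin{equation}\label{eq:rich}
\sum_{t=1}^T\Pr(t\text{ is rich})\le\frac{3\beta}{\rho}\,T+\frac{Q^q(\Lambda+2B)}{\rho}\,n^d\le\delta^2T .
\end{equation}
Since $H_T\subseteq H_{t-1}$, every $x\notin\out$ has $m(H_{t-1},x)\ge\theta n$ for all $t$. In particular, $x^t\notin\out$ only if $t$ is rich. The second claim now follows from \eqref{eq:rich} and Markov's inequality.

If the $x^t$ are independent draws from $\mu$, then $x^t$ is independent of $H_{t-1}$. The same observation gives $\E[1-\mu(\out)]\le\Pr(t\text{ is rich})$ for every $t$. By \eqref{eq:rich} this expectation is at most $\delta^2$, and Markov's inequality proves the third claim.
\end{proof}

Taking $\delta=1/6$ gives an $\epsilon$-learner. Our next theorem shows that its exponent cannot be lowered, and that the quadratic case is not logarithmic either.

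\begin{theorem}\label{thm:lower}
Fix $d$, $k$ and $\kappa>0$. Consider games that satisfy Assumption~\ref{a:deg} and whose action sets are the unit ball. There is an $\epsilon>0$ such that the following claims hold for all large $n$ and every noise law, including no noise.
\begin{enumerate}
\item Let $d\ge2$. An $\epsilon$-learner for games satisfying Assumption~\ref{a:lip} needs at least $n^{d-\kappa}$ samples, even if $\nash(\game)$ is finite and $\mu$ is uniform on it.
\item Let $d\ge3$. An $\epsilon$-learner for the payoffs~\eqref{eq:quad} with $W_{ij}\in\{0,I\}$ needs at least $n^{d-1-\kappa}$ samples.
\item Let $d\ge3$ and $k\ge2$. An $\epsilon$-learner for the payoffs~\eqref{eq:quad} with $\sum_j\|W_{ij}\|\le1$ for all $i$ needs $\exp\big(\Omega\big((\log\log n)^2/\log\log\log n\big)\big)$ samples.
\end{enumerate}
\end{theorem}

In the second claim the budget may bind. In the third it never does, so those games satisfy the budget and zero-utility assumptions of~\cite{bh19}. Finally, Theorem~\ref{thm:main} becomes false if no player may be excepted.

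\begin{theorem}\label{thm:strict}
Fix $\epsilon\in(0,1/2)$ and $\sigma>0$, and let $\nu=N(0,\sigma^2I)$. A strict $\epsilon$-learner for games satisfying Assumptions~\ref{a:budget} and~\ref{a:lip} needs $n^{\Omega(\log\log n)}$ samples, even if the graph has no edges.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:main}.

\paragraph{Sample and Time Complexity.}
We count operations on real numbers, including evaluations of finitely many fixed trigonometric polynomials. Each round takes $\mathcal{O}(n^{d+1})$ operations. With $T=\lceil Cn^d\rceil$, learning therefore takes $\mathcal{O}(n^{2d+1})$ operations, and each membership query takes $\mathcal{O}(n^{d+1})$. The constants come from a recursion of depth $d+1$ and are extremely large. The result identifies the dependence on $n$, and is not a practical method as it stands.

\paragraph{Concluding Remarks.}
For Lipschitz games of degree $d\ge2$ and any known noise law, the optimal sample exponent for weak $\epsilon$-equilibria tends to $d$ as $\epsilon\to0$. We do not recover the graph or the payoffs, and we do not determine the exponent for quadratic payoffs. It would also be interesting to allow an unknown noise law when best responses are unique, building on the identifiability theory of~\cite{gll}.

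\appendix

\section{Proofs of Theorems and Lemmas}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:est}}

\begin{proof}
The characteristic function $\varphi$ of $\nu$ has no zeros in some neighborhood of the origin. Choose $\beta'>0$ with $(1+\beta')^q\le1+\beta$. Approximate $\psi_\alpha$ on the unit ball to within $\beta'/2$ by a polynomial in the coordinates $a_1,\dots,a_k$. Replace each $a_l$ by $(\exp(\mathrm{i}\tau a_l)-1)/(\mathrm{i}\tau)$.

For small $\tau>0$, the result is a finite sum $\sum_\omega b_\omega\exp(\mathrm{i}\inner{\omega}{a})$ that is within $\beta'$ of $\psi_\alpha$ on the ball, and whose frequencies all satisfy $\varphi(\omega)\ne0$. The function
\[
g_\alpha(a)=\operatorname{Re}\sum_\omega\frac{b_\omega}{\varphi(\omega)}\exp(\mathrm{i}\inner{\omega}{a})
\]
is bounded, and $|\E\,g_\alpha(x_i+e_i)-\psi_\alpha(x_i)|\le\beta'$. Put $\hat z_c(y)=\prod_{i\in c}g_{c(i)}(y_i)$. By independence, its bias is at most $(1+\beta')^q-1\le\beta$.
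\end{proof}

\subsection{Proof of Lemma~\ref{lem:search}}

\begin{proof}
Fix $x$, and write $z_c=z_c(x)$ and $m(H)=m(H,x)$. We prove a more general statement by induction.

An \emph{$(r,D)$-instance} consists of two families. The first is a family $\atoms$ of nonempty patterns, called \emph{atoms}, such that each player lies in at most $D$ atoms. In particular, $|\atoms|\le Dn$. The second is a family $H$ of \emph{edges}. An edge is a tuple $f=(f_1,\dots,f_r)$ of atoms that are pairwise disjoint and have $q$ players in total. We also regard $f$ as the pattern formed by their union, so that $z_f=\prod_lz_{f_l}$. No player of an instance has been read yet. Conditionally on the history, the noise of these players is therefore independent with law $\nu$.

We show that for all $1\le r\le q$, $D\ge1$ and $\vartheta\in(0,1]$, there are a constant $\rho(r,D,\vartheta)\in(0,1]$ and a procedure with the following property. On an $(r,D)$-instance it returns a matching $M\subseteq H$ of unread players, and
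\[
m(H)\ge\vartheta n\quad\Longrightarrow\quad\E\sum_{f\in M}z_f\ge\rho(r,D,\vartheta)\,n .
\]
The lemma is the case $r=q$, $D=Q$, $\vartheta=\theta$, with one-player patterns as the atoms.

If $r=1$, then each edge meets fewer than $qD$ others. Greedy coloring partitions $H$ into $qD$ matchings, and we return a uniformly random one. This gives $\rho(1,D,\vartheta)=\vartheta/(qD)$.

Now let $r\ge2$, and set
\[
\lambda=\frac{\vartheta}{2D},\qquad\gamma=\frac{\vartheta\lambda^r}{32q^2},\qquad\xi=\frac{\gamma}{2D},\qquad L=\left\lceil\frac{4B(\xi/2)^2}{\gamma^q\xi^2}\right\rceil,\qquad J=\lceil1/\gamma\rceil .
\]

\paragraph{The procedure.}
The procedure takes at most $J$ steps. At the start of each step, it greedily finds a maximal subfamily $E$ of the current family $H$ such that
\begin{enumerate}[label=(\roman*)]
\item each player lies in at most $L$ edges of $E$, and
\item if two distinct edges of $E$ have a common atom, then they share no player outside that atom.
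\end{enumerate}
It then makes one of three moves, chosen uniformly at random.

\emph{Stop.} By (i), greedy coloring partitions $E$ into $qL$ matchings. Return a uniformly random one.

\emph{Merge.} Call an ordered pair $(a,a')$ of disjoint atoms \emph{linked} if some edge of $E$ has $a$ as an atom and contains a player of $a'$. In every edge of $H$ that has a linked pair of atoms, replace one such pair by its union, and add the union to $\atoms$. Discard the other edges.

A given player lies in the first atom of at most $D\cdot L\cdot q\cdot D$ linked pairs, and in the second atom of at most $D\cdot q\cdot L\cdot q$ of them. The result is therefore an $(r-1,D')$-instance with $D'=D+2D^2q^2L$. Run the procedure for $(r-1,D',\vartheta/4)$ on it, and return the answer.

\emph{Prune.} Draw $j\in\{1,\dots,r\}$ with probability $\lambda^{-j}/Z$, where $Z=\sum_{l=1}^r\lambda^{-l}\le q\lambda^{-r}$. Put each unread player in a set $U$ independently with probability $\gamma$, and read the observations of $U$. For an edge $f$, let $f_{<j}$ be the union of its first $j-1$ atoms. The empty pattern has $z=\hat z=1$. Using the estimators with bias $\xi/2$, compute for each atom $a$
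\[
\hat F_a=\frac1L\sum_{f\in E:\ f_j=a}\gamma^{-|f_{<j}|}\,\mathbf{1}\{\text{all players of }f_{<j}\text{ are in }U\}\,\hat z_{f_{<j}}(y).
\]
Mark $a$ with probability $[\hat F_a]_0^1$. Delete the marked atoms, the atoms that meet $U$, and all edges that use a deleted atom. Continue with the next step.

If all $J$ moves are Prune, return the empty matching. The output always avoids the players that were read. The number of steps is bounded, and each step takes $\mathcal{O}(n+|H|)$ operations.

\paragraph{One of the moves makes progress.}
Define
\[
\Phi=m(H)-\lambda|\atoms|,\qquad \Sigma_j=\frac1L\sum_{f\in E}\prod_{l\le j}z_{f_l}\quad(0\le j\le r).
\]
These quantities appear only in the analysis. Initially $\Phi\ge\vartheta n/2$, and $\Phi\le n$ at all times. Consider a step that starts with $\Phi\ge\vartheta n/2$, so that $m(H)\ge\vartheta n/2$.

\emph{Case 1: $\Sigma_0\le\vartheta n/(4q)$.} Call a player saturated if it lies in $L$ edges of $E$. There are at most $q|E|/L=q\Sigma_0\le\vartheta n/4$ saturated players. Every edge of $E$ has a linked pair, since $r\ge2$. Consider an edge of $H\setminus E$ with no saturated player. By maximality, adding it to $E$ would violate (ii), so it has a linked pair as well. After Merge we thus have $m(H)\ge\vartheta n/4$. By induction, the output of Merge has expected total value at least $\rho(r-1,D',\vartheta/4)\,n$.

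\emph{Case 2: $\Sigma_r\ge\lambda^r\vartheta n/(8q)$.} The output of Stop has expected total value $\Sigma_r/q\ge4\gamma n$.

\emph{Case 3: neither holds.} Then
\begin{equation}\label{eq:gap}
\Sigma_0-\lambda^{-r}\Sigma_r\ge\frac{\vartheta n}{8q}.
\end{equation}
We show that Prune is likely enough to increase $\Phi$. Condition on $j$, and put
\[
F_a=\frac1L\sum_{f\in E:\ f_j=a}z_{f_{<j}},\qquad\text{so that}\qquad\sum_aF_a=\Sigma_{j-1},\qquad\sum_az_aF_a=\Sigma_j .
\]
By (i), the sum defining $F_a$ has at most $L$ terms, so $F_a\in[0,1]$. By (ii), its patterns $f_{<j}$ are pairwise disjoint, so the terms of $\hat F_a$ are independent. Hence $\hat F_a$ has bias at most $\xi/2$ and variance at most $B(\xi/2)^2/(\gamma^qL)\le\xi^2/4$. It follows that
\[
|\Pr(a\text{ is marked})-F_a|\le\E|\hat F_a-F_a|\le\xi .
\]

Fix a largest matching of present edges. All of its atoms have $z_a=1$, and each player or atom belongs to at most one of its edges. Thus $m(H)$ falls by at most $|U|+\sum_{a\text{ marked}}z_a$. Meanwhile $|\atoms|$ falls by at least the number of marked atoms. Since $\lambda\le1$ and $|\atoms|\le Dn$, the change $\Delta\Phi$ satisfies
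\[
\E[\Delta\Phi\mid j]\ge\lambda\Sigma_{j-1}-\Sigma_j-\gamma n-2\xi Dn=\lambda\Sigma_{j-1}-\Sigma_j-2\gamma n .
\]
The average over $j$ telescopes. By \eqref{eq:gap},
\[
\E\,\Delta\Phi\ge\frac{\Sigma_0-\lambda^{-r}\Sigma_r}{Z}-2\gamma n\ge\frac{\vartheta\lambda^rn}{8q^2}-2\gamma n=2\gamma n .
\]
We also have $\Delta\Phi\le\lambda Dn\le n$. Therefore $\Pr(\Delta\Phi\ge\gamma n)\ge\gamma$.

\paragraph{Combining the steps.}
Call a step \emph{lucky} if its move is the one analyzed in the first case that applies and, in Case~3, $\Phi$ also rises by at least $\gamma n$. As long as all steps have been lucky, we have $\Phi\ge\vartheta n/2$, and the next step is lucky with conditional probability at least $\gamma/3$. Since $\Phi$ starts positive and never exceeds $n$, such a run has at most $J-1$ Prune moves.

With probability at least $(\gamma/3)^J$, the procedure therefore makes only lucky steps and ends with Merge in Case~1 or with Stop in Case~2. In all other outcomes the total value is nonnegative. So we may take
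\[
\rho(r,D,\vartheta)=(\gamma/3)^J\min\{4\gamma,\ \rho(r-1,D',\vartheta/4)\}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We use Lemmas~\ref{lem:missing} and~\ref{lem:hyper} from Appendix~\ref{app:aux}. By Lemma~\ref{lem:missing}, it is enough to construct many joint actions $x^s$ and games $\game_t$ such that $x^s\in\nash(\game_t)$ for $s\ne t$, while $x^t\notin\wnash_\epsilon(\game_t)$. In each construction we bring the number of players up to $n$ by adding isolated players whose only best action is $0$. Let $w\in\real^k$ be a fixed unit vector.

\paragraph{First claim.}
Apply Lemma~\ref{lem:hyper} with $q=d+1$, exponent loss $\kappa/2$, and size $\lfloor n/C_0\rfloor$ for a large constant $C_0$. We first build a game whose actions are bits.

Add to the circuit a new input bit $b_v$ for each $v\in V_q$. Extend the circuit to compute an \emph{error bit}. This bit is $0$ exactly when the original input encodes some $s\in\code$ and $b_v=\mathbf 1\{v\in X_s\}$ for every $v\in V_q$. For each $v\notin V_q$, add a gate $b_v$ that copies the output $\mathbf 1\{v\in X_s\}$ and feeds nothing. Insert trees of copy gates so that every fan-out is at most two. These changes multiply the size by at most a constant.

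Make every input bit and every gate a player. Input bits have payoff $0$. A gate has payoff $1$ if it plays the correct function of its inputs, and $0$ otherwise. Add two more gate players $p$ and $p'$. Player $p'$ wants to copy $p$, and $p$ wants to play the conjunction of the error bit and the negation of $p'$. If the error bit is $1$, they cannot both be satisfied. If it is $0$, they must both play $0$. The pure equilibria of this game are therefore in bijection with $\code$, and we denote them by $x^s$.

To obtain $\game_t$, give player $b_{v_q}$ the payoff $-b_{v_1}\cdots b_{v_q}$ for each $(v_1,\dots,v_q)\in\mathcal{M}_t$. All in-degrees are at most $d$, and all out-degrees are at most two. Only indifferent players were changed, so no new equilibria appear. At $x^s$ with $s\ne t$ all of these products vanish, so $x^s$ remains an equilibrium. At $x^t$ they all equal $1$, so $\Omega(n)$ players have regret $1$. Hence $\nash(\game_t)=\{x^s\mid s\ne t\}$.

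Now represent the bits $0$ and $1$ by the actions $0$ and $w$. Let $\bar u_i$ be the multilinear extension of the binary payoff to the unit cube, which is $1$-Lipschitz in each coordinate. On the unit ball, define
\[
u_i(x_i,x_{S_i})=\frac{\bar u_i\big(\|x_i\|,(\|x_j\|)_{j\in S_i}\big)-2\operatorname{dist}(x_i,\{0,w\})}{d+3}.
\]
Assumption~\ref{a:lip} holds. A player outside $\{0,w\}$ gains strictly by moving to the nearer of these two points. So the equilibria are unchanged, and the regrets at $x^t$ are divided by $d+3$. The claim follows for a small enough constant $\epsilon$.

\paragraph{Second claim.}
Apply Lemma~\ref{lem:hyper} with $q=d$, exponent loss $\kappa/2$, and size $\lfloor n/3\rfloor$. Trim the families $\mathcal{M}_t$ to a common size $g=\Omega(n)$. For each vertex $v$, create two players $v$ and $v'$ who copy each other with weight $I$. Create $g$ more players, called monitors. In $\game_t$, the $l$-th monitor puts weight $I$ on each of the $d$ vertices of the $l$-th tuple of $\mathcal{M}_t$.

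In $x^s$, the players $v$ and $v'$ play $0$ if $v\in X_s$ and $w$ otherwise, and all monitors play $w$. If $s\ne t$, then the target $\sum_jW_{ij}x_j$ of each monitor is a positive integer multiple of $w$. Its best response in the unit ball is $w$, so $x^s\in\nash(\game_t)$. If $s=t$, then every monitor has target $0$ and regret $1$.

\paragraph{Third claim.}
We use the following theorem of Grolmusz~\cite{grolmusz}, in the form used in~\cite{efremenko}. For all large $\ell$, there are
\[
K\ge\exp\big(\Omega((\log\ell)^2/\log\log\ell)\big)
\]
vectors $v_1,\dots,v_K\in\mathbb{Z}_6^\ell$ such that $\inner{v_s}{v_s}=0$, and $\inner{v_s}{v_t}\in\{1,3,4\}$ for $s\ne t$.

Take the largest $\ell$ with $3\cdot6^\ell\le n$. Identify a plane of $\real^k$ with $\mathbb{C}$, and let complex weights act on it by multiplication and vanish on its orthogonal complement. Put $\zeta=\exp(2\pi\mathrm{i}/6)$. For each $p\in\mathbb{Z}_6^\ell$, create players $p$, $p'$ and $p''$. The first two copy each other. In $\game_t$, the target of $p''$ is
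\[
\tfrac13\big(-x_{p-v_t}+\zeta^2x_{p-2v_t}+\zeta^2x_{(p-3v_t)'}\big).
\]
All degrees are at most three, and the norms of each player's weights sum to at most $1$.

In $x^s$, the players $p$ and $p'$ play $\zeta^{\inner{v_s}{p}}$, and $p''$ plays one third of this. With $\tau=\zeta^{\inner{v_s}{v_t}}$, the regret of $p''$ in $\game_t$ is
\[
\tfrac13\big|\tau^3+\tau^2-\zeta^2\tau-\zeta^2\big|=\tfrac13\big|(\tau+1)(\tau^2-\zeta^2)\big| .
\]
This vanishes for $\tau\in\{\zeta,\zeta^3,\zeta^4\}$, and hence whenever $s\ne t$. For $s=t$ it equals $2/\sqrt3$, and there are $6^\ell>n/18$ such players. Since $\ell=\Theta(\log n)$, the claim follows for $\epsilon\le1/18$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:strict}}

\begin{proof}
Let $\eta=10/n$ and $\ell=\lfloor(\log n)/3\rfloor$. Let $P_0$ be uniform on the nodes $s_a=a/\ell-1/2$ for $a=0,\dots,\ell$. Let $\lambda_a$ be the value at $1$ of the $a$-th Lagrange polynomial for these nodes. Then
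\[
|\lambda_a|\le\frac{(3\ell/2)^\ell}{a!\,(\ell-a)!}\le\frac{(3\ell)^\ell}{\ell!}\le9^\ell\le n^{3/4}.
\]
Writing $\Delta_s$ for a point mass at $s$, define
\[
P=(1-\eta)P_0+\eta\Delta_1,\qquad P'=(1-\eta)P_0+\eta\sum_a\lambda_a\Delta_{s_a}.
\]
For large $n$, the measure $P'$ is a probability distribution on $[-1/2,1/2]$. By Lagrange interpolation, $P$ and $P'$ have the same moments up to order $\ell$.

The density of $N(s,\sigma^2)$ with respect to $N(0,\sigma^2)$ is $\sum_ls^l\,\mathrm{He}_l(y/\sigma)/(\sigma^ll!)$, where the Hermite polynomials $\mathrm{He}_l$ are orthogonal with squared norms $l!$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:tv}
\mathrm{TV}\big(P*N(0,\sigma^2),\,P'*N(0,\sigma^2)\big)\le\Big(\sum_{l>\ell}\frac{1}{\sigma^{2l}\,l!}\Big)^{1/2}\le n^{-c\log\log n}
\end{equation}
for some $c>0$ and all large $n$.

Let all action sets be the unit ball, and fix a unit vector $w$. In the game $\game_j$, player $j$ has payoff $-\max(0,\inner{x_j}{w}-1/2)$, and all other payoffs are zero. Under $\mu_j$ the actions are independent multiples of $w$. The coefficient has law $P'$ for player $j$ and law $P$ for everyone else, so $\mu_j$ is supported on $\nash(\game_j)$.

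Fix an output $\out$, and let $F$ be the set of players $i$ such that no $x\in\out$ has $x_i=w$. Success on $(\game_j,\mu_j)$ requires $j\in F$, because $w$ gives player $j$ regret $1/2>\epsilon$. It also requires
\[
\tfrac12\le\mu_j(\out)\le(1-\eta)^{|F|-1},
\]
so $|F|\le1+n/10$. A fixed output therefore succeeds for at most $1+n/10$ values of $j$.

Suppose $T\le n^{(c/2)\log\log n}$. By \eqref{eq:tv}, the law of the samples is then within $o(1)$ in total variation of the law obtained by using $P$ for all players, which does not depend on $j$. The success probability, averaged over $j$, is at most $1/10+o(1)<2/3$.
\end{proof}

\section{Proofs of Auxiliary Lemmas}\label{app:aux}

\subsection{Finding a missing equilibrium}

\begin{lemma}\label{lem:missing}
Let $K\ge16$. Suppose that joint actions $x^1,\dots,x^K$ and games $\game_1,\dots,\game_K$ satisfy $x^s\in\nash(\game_t)$ for $s\ne t$, and $x^t\notin\wnash_\epsilon(\game_t)$. Let $\mu_t$ be uniform on $\{x^s\mid s\ne t\}$. For every noise law, an $\epsilon$-learner that works for all pairs $(\game_t,\mu_t)$ needs more than $K/5$ samples.
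\end{lemma}

\begin{proof}
A learner can add noise itself, so assume that there is none. The hypotheses imply that the $x^s$ are distinct. Draw $t$ uniformly. Given $T\le K/5$ samples and the learner's coins, $t$ is uniform on at least $4K/5$ unseen indices.

A successful output contains at least $(K-1)/2$ of the $x^s$ and omits $x^t$. Hence a fixed output succeeds for at most $(K+1)/2$ values of $t$. The success probability is at most $5(K+1)/(8K)<2/3$.
\end{proof}

\subsection{Induced matchings computed by a small circuit}

\begin{lemma}\label{lem:hyper}
Fix $q\ge3$ and $\kappa>0$. For all large $n$, there are a set $V=V_1\sqcup\dots\sqcup V_q$ with $|V|\le n$, and a set $\code$ of at least $n^{q-1-\kappa}$ indices, with the following properties.
\begin{enumerate}
\item Each $t\in\code$ has a set $X_t\subseteq V$ and a family $\mathcal{M}_t\subseteq V_1\times\dots\times V_q$ of $\Omega(n)$ disjoint tuples. The implied constant depends only on $q$ and $\kappa$.
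\item A tuple of $\mathcal{M}_t$ lies inside $X_s$ if and only if $s=t$.
\item A Boolean circuit of fan-in two, with at most $n$ inputs and gates in total, decides whether its input is the encoding of some $s\in\code$. If so, it also outputs the indicator vector of $X_s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a large prime $M$, let $b$ be a large integer, and put $\ell=(q-1)b$. Define
\[
\Pi=\{0,\dots,M-1\}^b,\qquad\Gamma=\{0,1\}^{3\ell},\qquad N=|\Pi||\Gamma|=(8^{q-1}M)^b .
\]

\paragraph{Writing each vector as a sum in many disjoint ways.}
Divide $\mathbb{Z}^\ell$ into $q-1$ blocks of length $b$. For $p\in\Pi$ and $j<q$, let $\phi_j(p)$ have $p$ in block $j$ and zeros elsewhere. Let $\phi_q(p)=(-p,\dots,-p)$.

If $\omega\in\Gamma$ has at least $\ell$ ones, let $Z_l(\omega)$ be the number of consecutive zeros just before its $l$-th one. Otherwise let $Z_l(\omega)=0$. Put
\[
\phi'_1(\omega)=\phi'_2(\omega)=M\big(2^{Z_l(\omega)}\big)_{l\le\ell},\qquad\phi'_3=-2\phi'_1,\qquad\phi'_j=0\quad(j>3).
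\]
We claim that for each $t\in\{0,\dots,M-1\}^\ell$, at least $N/(2q)$ tuples $((p_j,\omega_j))_{j\le q}$, no two of which agree in any position $j$, satisfy
\begin{equation}\label{eq:sum}
\sum_{j=1}^q\big(\phi_j(p_j)+\phi'_j(\omega_j)\big)=t .
\end{equation}

Draw $p_q$ uniformly. For $j<q$, let $p_j$ be the sum of $p_q$ and block $j$ of $t$, reduced modulo $M$. Each $p_j$ is uniform, and $t=\sum_j\phi_j(p_j)+Mc$ for a vector of carries $c\in\{0,1\}^\ell$.

We represent the carries by the coupling of~\cite[Example~2.6]{prww}. Independently for each $l$, draw $Z$ with $\Pr(Z=a)=2^{-a-1}$ for $a\ge0$. If $c_l=0$, take the exponents $(A_1,A_2,A_3)=(Z,Z,Z)$. If $c_l=1$, take $(Z+1,0,Z)$ or $(0,Z+1,Z)$ with equal probability. In both cases
\[
2^{A_1}+2^{A_2}-2^{A_3+1}=c_l,
\]
and each $A_j$ has the law of $Z$.

For $j\le3$, write each of the $\ell$ successive exponents $A_j$ as that many zeros followed by a one. Append fair random bits, and let $\omega_j$ be the first $3\ell$ bits. Given $p_q$, each $\omega_j$ is uniform. For $j>3$, draw $\omega_j$ uniformly and independently. Then each pair $(p_j,\omega_j)$ is uniform on $\Pi\times\Gamma$.

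Equation~\eqref{eq:sum} holds whenever $\omega_1$, $\omega_2$ and $\omega_3$ each have at least $\ell$ ones. By Hoeffding's inequality, this has probability at least $1-3\exp(-\ell/6)\ge1/2$. Take a maximal family of disjoint solutions, and let $g$ be its size. Every solution agrees with one of its members in some position, which happens to our random tuple with probability at most $qg/N$. Hence $g\ge N/(2q)$, as claimed.

\paragraph{The index set.}
Take a maximal linear code in $\mathbb{F}_M^\ell$ with minimum Hamming distance at least $\ell/M$. By maximality, the Hamming balls of radius $\ell/M$ around its words cover $\mathbb{F}_M^\ell$. So it has at least $M^\ell/(2^\ell M^{\ell/M})\ge(M/4)^\ell$ words.

Read the words as vectors in $\{0,\dots,M-1\}^\ell$, and let $\code$ be a largest set of them with equal Euclidean norm. With $P=\ell M^2$, we have $|\code|\ge(M/4)^\ell/P$. For distinct $s,t\in\code$,
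\begin{equation}\label{eq:sep}
\frac{\inner{t-s}{t}}{P}=\frac{\|t-s\|^2}{2P}\in\Big[\frac1{2M^3},\frac12\Big].
\end{equation}

\paragraph{The sets and the matchings.}
Divide $\real/\mathbb{Z}$ into $R=4qM^3$ equal half-open arcs. For $v\in\mathbb{Z}^\ell$, let $\chi_s(v)\in\{1,\dots,R\}$ be the index of the arc that contains $\inner{s}{v}/P$. Define
\[
V_j=\{j\}\times\Pi\times\Gamma\times\{1,\dots,R\}^2,\qquad
X_s=\big\{\big(j,p,\omega,\chi_s(\phi_j(p)),\chi_s(\phi'_j(\omega))\big)\ \big|\ j,p,\omega\big\}.
\]
Obtain $\mathcal{M}_t$ by lifting the disjoint solutions of \eqref{eq:sum} to $X_t$.

Suppose that a tuple of $\mathcal{M}_t$ also lies in $X_s$. For each of the $2q$ summands $v$ in \eqref{eq:sum}, the number $\inner{t-s}{v}/P$ is then at distance less than $1/R$ from an integer. Summing, $\inner{t-s}{t}/P$ is at distance less than $2q/R=1/(2M^3)$ from an integer. By \eqref{eq:sep}, this forces $s=t$.

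\paragraph{The circuit and the parameters.}
Encode each coordinate of $s$ in binary. Membership in $\code$ amounts to range checks, linear equations modulo $M$ and a norm check, which take $\mathrm{poly}(\ell)$ gates. Each of the $qR(|\Pi|+|\Gamma|)$ bits
\[
\mathbf 1\{\chi_s(\phi_j(p))=a\},\qquad\mathbf 1\{\chi_s(\phi'_j(\omega))=a\}
\]
also takes $\mathrm{poly}(\ell)$ gates. Both $|\Pi|$ and $|\Gamma|$ are smaller than $N$ by a factor exponential in $\ell$, so all of this takes $o(N)$ gates. Each coordinate of the indicator of $X_s$ is the conjunction of two of these bits. The circuit therefore has size at most $2qR^2N$ for large $b$.

Choose the largest $b$ with $2qR^2N\le n$. Then $|V|\le n$ and $N=\Omega(n)$, and
\[
\liminf_{n\to\infty}\frac{\log|\code|}{\log n}\ge\frac{(q-1)\log(M/4)}{\log(8^{q-1}M)} .
\]
The right side exceeds $q-1-\kappa$ when $M$ is large enough.
\end{proof}

\end{document}
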